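# A short proof of the universal accuracy law for sequence memory in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central result of Frady, Kleyko and Sommer (2018) is a universal law for a linear network of $N$ neurons that stores $M$ symbols from an alphabet of size $D$. The retrieval accuracy is a Gaussian integral with sensitivity $s=\sqrt{N/M}$, whatever the distribution of the random code, and hence the capacity is extensive. Their derivation treats the indexing keys as independent. Under that assumption we prove the law in a few lines, including decay and neuronal noise. For the dependent keys that a recurrent network actually generates, an elementary argument gives the exact asymptotic accuracy. It is again universal, and it lies within $1.35/(D-1)^2$ of the published formula. A counterexample shows that a correction is necessary, so the formula is not an exact limit under its stated hypotheses.

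The capacity limits for analog input, originally obtained from asymptotics of the $q$-Pochhammer symbol, follow from a geometric sum and the concavity of the logarithm.

# 1 Introduction

A *vector symbolic architecture* (VSA) stores a sequence by giving each item a pseudo-random key and adding the results. Retrieval of one item suffers crosstalk from all the others. Plate (2003) and Gallant and Okaywe (2013) estimated its effect when errors are rare. Frady, Kleyko and Sommer (2018), cited below as FKS, gave an accuracy formula for all regimes, their equation (35), and deduced extensive capacity.

FKS write each readout score as a sum over neurons, compute the moments of its terms, and apply the central limit theorem. This treats the terms as independent, and also the scores of different symbols. In a recurrent network neither holds, because all keys are images of one codebook. Later work avoids the Gaussian approximation by concentration inequalities (Thomas et al., 2021; Clarkson et al., 2023), which give sufficient network sizes but not the accuracy curve. Kleyko et al. (2020) allow correlated scores but assume that they are Gaussian. We know of no earlier proof of the accuracy curve for the network itself.

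Here we separate the signal from the crosstalk at the outset, and use the fact that winner-take-all readout sees only differences of scores. The whole problem then reduces to one characteristic function. The tools are classical. We use the replacement method of Lindeberg (1922), as applied to multilinear forms by Rotar' (1979) and to random codes by Korada and Montanari (2011). Treating interference as Gaussian with a random variance is an idea from spread-spectrum communication (Morrow and Lehnert, 1989), as is expanding around the mean of that variance (Holtzman, 1992).

# 2 Results

## 2.1 Storing a sequence in a linear network

**Network model:**
Starting from $\mathbf x(0)=0$, the network evolves and is read out by

$$\mathbf x(m)=\lambda\mathbf W\mathbf x(m-1)+\mathbf\Phi\mathbf a(m)+\boldsymbol\eta(m),\qquad \mathbf h=\frac1N(\mathbf W^K\mathbf\Phi)^\top\mathbf x(M).\tag{1}$$

Here $0<\lambda\le1$, and $0\le K<M$ is the lookback. The inputs $\mathbf a(m)$ are uniformly random one-hot vectors in $\mathbb R^D$, and $\boldsymbol\eta(m)\sim\mathcal N(0,\sigma^2\mathbf I)$. The inputs, noise vectors and codebook $\mathbf\Phi$ are mutually independent. The *accuracy* $p_{corr}$ is the probability that the largest component of $\mathbf h$ identifies $\mathbf a(M-K)$, with ties broken at random.

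**Conditions on the weights:**

- **(C1)** The entries of $\mathbf\Phi\in\mathbb R^{N\times D}$ are i.i.d., with mean $0$, variance $1$ and fourth moment $\kappa<\infty$.
- **(C2)** $\mathbf W$ is a fixed orthogonal matrix, and $\mathbf W^k$ has zero diagonal for $0<|k|<M$.

Condition (C1) is FKS (4)–(5), normalized, with the zero mean and finite fourth moment that their variance formula (33) uses. Condition (C2) follows from FKS (6)–(7) at the lags that occur. They require $(\mathbf W^k\mathbf\Phi_d)_i$ and $(\mathbf\Phi_d)_i$ to be independent, and the covariance of these variables is $(\mathbf W^k)_{ii}$. The cyclic shift satisfies (C2) for all $M\le N$.

**Recurrent keys versus independent keys:**
We say that network (1) with (C1)–(C2) has *recurrent keys*. The model with *independent keys* replaces the matrices $\mathbf W^j\mathbf\Phi$, in both state and readout, by independent copies of $\mathbf\Phi$. This is the idealization behind the calculation in FKS. In it $M$ is unrestricted, and may be infinite if $\lambda<1$.

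**The accuracy law:**
Let $F$ be the standard normal distribution function and $\mathbf Z\sim\mathcal N(0,\mathbf I_D)$. Define

$$p_D(x)=\int_{-\infty}^{\infty}F'(h)F(h+x)^{D-1}\,dh=\Pr\Big(x+Z_1>\max_{d\ge2}Z_d\Big),$$

$$L=\sum_{j=0}^{M-1}\lambda^{2j},\qquad s=\lambda^K\sqrt{N/L},\qquad \mathbf S=\frac1{\sqrt L}\sum_{j=0}^{M-1}\lambda^j\mathbf W^j .$$

Without decay, $L=M$ and $s=\sqrt{N/M}$.

**Theorem.** *Fix $D\ge2$, $\sigma$ and the code distribution. Let $N,L\to\infty$, with $M,K,\lambda,\mathbf W$ otherwise arbitrary.*

*(a) With independent keys,*

$$p_{corr}=p_D\big(s/\sqrt{1+\sigma^2}\big)+o(1).\tag{2}$$

*(b) With recurrent keys,*

$$p_{corr}=E\,p_D\big(s/\sqrt V\big)+o(1),\qquad V=1+\sigma^2+\frac{Q-1}{D},\tag{3}$$

*where $Q=|\mathbf S\mathbf u|^2/N$ and $\mathbf u\sim\mathcal N(0,\mathbf I_N)$.*

*(c) The main terms of (2) and (3) differ by at most $1.35/(D-1)^2$. Their difference need not tend to zero.*

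Neither main term depends on the code distribution. Formula (2) contains FKS (35), (37), (41) and (42). For their standard alphabet, $D=27$, the bound in (c) is below $0.002$.

## 2.2 Analysis of the retrieval accuracy

**Separating signal and crosstalk:**
For $-K\le k<M-K$ put $\mathbf a_k=\mathbf a(M-K-k)$ and $w_k=\lambda^{K+k}/\sqrt L$. The numbers $w_k^2$ sum to $1$, and each is at most $1/L$. From now on, sums over $k$ and $l$ omit the index $0$. Unrolling (1) gives

$$\sqrt{\frac NL}\,\mathbf h=s\,\frac{\mathbf\Phi^\top\mathbf\Phi}{N}\,\mathbf a_0+\mathbf n,\qquad \mathbf n=\frac{\mathbf\Phi^\top\mathbf y}{\sqrt N},\qquad \mathbf y=\sum_kw_k\mathbf W^k\mathbf\Phi\mathbf a_k+\sigma\boldsymbol\xi,\tag{4}$$

with $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_N)$. For independent keys, read each $\mathbf W^k\mathbf\Phi$ as a fresh copy of $\mathbf\Phi$ and set $V=1+\sigma^2$. For recurrent keys, (C2) gives $EQ=\operatorname{tr}(\mathbf S^\top\mathbf S)/N=1$. In both cases $EV=1+\sigma^2$ and $V\ge1-1/D$.

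It suffices to show, for each fixed $\mathbf t\in\mathbb R^D$ orthogonal to the all-ones vector $\mathbf 1$, that

$$E\,e^{\mathrm i\,\mathbf t^\top\mathbf n}=E\,e^{-V|\mathbf t|^2/2}+o(1).\tag{5}$$

Indeed, every subsequence has a further subsequence along which $s\to s_*\in[0,\infty]$ and $V\to V_*$ in law. By (5) and Lévy's continuity theorem, the differences $n_d-n_{d'}$ converge jointly to those of $\sqrt{V_*}\,\mathbf Z$, with $\mathbf Z$ independent of $V_*$. Moreover $\mathbf\Phi^\top\mathbf\Phi/N\to\mathbf I$ in probability, and $\mathbf a_0$ is independent of $(\mathbf\Phi,\mathbf n)$. If $s_*<\infty$, the limiting scores almost surely have no ties, so $p_{corr}$ and $E\,p_D(s/\sqrt V)$ both tend to $E\,p_D(s_*/\sqrt{V_*})$. If $s_*=\infty$, both tend to $1$.

### 2.2.1 Independent keys

Here $\mathbf y$ is independent of $\mathbf\Phi$ and has i.i.d. components. Thus the terms of

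$$\mathbf t^\top\mathbf n=N^{-1/2}\sum_i(\mathbf\Phi\mathbf t)_i\,y_i$$

are i.i.d., with mean zero, variance $|\mathbf t|^2(1+\sigma^2-w_0^2)$ and bounded fourth moment. Lyapunov's central limit theorem gives (5). This proves (a). ∎

### 2.2.2 Recurrent keys

**Step 1: The code may be taken to be Gaussian.**
Fix the inputs. By (C2), $\mathbf t^\top\mathbf n$ contains no product of two entries from the same row of $\mathbf\Phi$. So for each entry, $\mathbf t^\top\mathbf n=X+\Phi_{id}Y$ with $(X,Y)$ independent of $\Phi_{id}$, where

$$\sqrt N\,Y=t_d\,y_i+\sum_kw_k(\mathbf a_k)_d\,(\mathbf W^k\mathbf e_i)^\top\mathbf\Phi\mathbf t .$$

Again by (C2), the vectors $\mathbf W^k\mathbf e_i$ are orthonormal as $k$ varies, and so are the vectors $\mathbf W^{-k}\mathbf e_i$. Hence $y_i$ has variance at most $1+\sigma^2$, and the sum has variance at most $|\mathbf t|^2$. Since $Y$ is a linear form in independent centered variables, $EY^4\le\max(\kappa,3)(EY^2)^2=O(N^{-2})$.

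Replace $\Phi_{id}$ by a standard Gaussian. The first two moments agree, so by Taylor's formula $E\,e^{\mathrm i(X+\Phi_{id}Y)}$ changes by $O(E|Y|^3)=O(N^{-3/2})$. The same bound holds when some entries have already been replaced. Replacing all $ND$ entries therefore changes the left side of (5) by $O(N^{-1/2})$.

**Step 2: Condition on the mean code vector.**
Let $\mathbf\Phi$ be Gaussian, and put

$$\mathbf c_k=\mathbf a_k-\frac{\mathbf 1}{D},\qquad \mathbf u=\frac{\mathbf\Phi\mathbf 1}{\sqrt D},\qquad \mathbf z=\frac{(\mathbf W^{-K}\mathbf S-w_0\mathbf I)\mathbf u}{\sqrt D}+\sigma\boldsymbol\xi .$$

The $\mathbf c_k$ are independent and centered, with $|\mathbf c_k|^2=1-1/D$. Since $w_0\to0$ and $\boldsymbol\xi$ is independent of $\mathbf u$, we have $|\mathbf z|^2/N=Q/D+\sigma^2+o_P(1)$, where $o_P(1)$ tends to zero in probability. Equation (4) becomes

$$\sqrt N\,\mathbf t^\top\mathbf n=(\mathbf\Phi\mathbf t)^\top\mathbf z+\sum_kw_k(\mathbf\Phi\mathbf t)^\top\mathbf W^k\mathbf\Phi\mathbf c_k .$$

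Given the inputs, the vectors $\mathbf\Phi\mathbf t$ and $\mathbf\Phi\mathbf c_k$ are jointly independent of $(\mathbf u,\boldsymbol\xi)$, because $\mathbf t$ and the $\mathbf c_k$ are orthogonal to $\mathbf 1$. So, given the inputs, $\mathbf u$ and $\boldsymbol\xi$, the variable $\mathbf t^\top\mathbf n$ has the law of a linear form plus a quadratic form in $ND$ independent standard Gaussians. The quadratic form has the traceless matrix

$$\mathbf A=N^{-1/2}\sum_kw_k\,\mathbf W^k\otimes\mathbf t\mathbf c_k^\top .$$

Diagonalizing the symmetric part of $\mathbf A$ turns this variable into $\sum_j(\alpha_jg_j^2+b_jg_j)$, with independent standard Gaussians $g_j$, $\sum_j\alpha_j=0$ and $|\alpha_j|\le\|\mathbf A\|$. For one term,

$$E\,e^{\mathrm i(\alpha g^2+bg)}=\frac{e^{-b^2/(2-4\mathrm i\alpha)}}{\sqrt{1-2\mathrm i\alpha}}=\exp\Big(\mathrm i\alpha-\tfrac12(2\alpha^2+b^2)\big(1+O(|\alpha|)\big)\Big).$$

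The conditional characteristic function is therefore

$$\exp\Big(-\frac v2\big(1+O(\|\mathbf A\|)\big)\Big),\qquad v=\frac{|\mathbf t|^2|\mathbf z|^2}{N}+\operatorname{tr}\mathbf A\mathbf A^\top+\operatorname{tr}\mathbf A^2 .\tag{6}$$

By (C2), $\operatorname{tr}\mathbf A\mathbf A^\top=|\mathbf t|^2(1-1/D)(1-w_0^2)$. Thus $v=V|\mathbf t|^2+\operatorname{tr}\mathbf A^2+o_P(1)$. Since $V$ has bounded mean and characteristic functions are bounded, (5) follows once $\|\mathbf A\|$ and $\operatorname{tr}\mathbf A^2$ are shown to be $o_P(1)$.

**Step 3: Both quantities are small for random input.**
Diagonalize $\mathbf W$ unitarily, with eigenvalues $\zeta_1,\dots,\zeta_N$. Then $\|\mathbf A\|=N^{-1/2}|\mathbf t|\max_j|\sum_kw_k\zeta_j^k\mathbf c_k|$. Each of these sums has independent centered terms, so its norm has fourth moment at most $3(\sum_kw_k^2)^2\le3$. Bounding the maximum by the sum over $j$ gives

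$$E\|\mathbf A\|^4\le3|\mathbf t|^4/N.\tag{7}$$

Next put $T_j=\operatorname{tr}(\mathbf W^j)/N$ and $\epsilon_k=\mathbf t^\top\mathbf c_k$, so that

$$\operatorname{tr}\mathbf A^2=\sum_{k,l}w_kw_l\,\epsilon_k\epsilon_l\,T_{k+l}.$$

Any $M$ consecutive powers of $\mathbf W$ are orthonormal for the inner product $\operatorname{tr}(\mathbf B^\top\mathbf B')/N$. Bessel's inequality, applied to $\mathbf I$, gives $\sum T_j^2\le1$ over any $M$ consecutive indices. The $\epsilon_k$ are independent, centered and bounded by $|\mathbf t|$. Hence the part with $k\ne l$ has second moment at most

$$2|\mathbf t|^4\sum_{k,l}w_k^2w_l^2T_{k+l}^2\le2|\mathbf t|^4/L .$$

The part with $k=l$ is bounded in modulus by $|\mathbf t|^2$ times

$$\sum_kw_k^2|T_{2k}|\le\Big(\sum_kw_k^4\Big)^{1/2}\Big(\sum_kT_{2k}^2\Big)^{1/2}\le\sqrt{2/L}.\tag{8}$$

This proves (5), and with it (b). ∎

## 2.3 The difference between the two laws

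**Upper bound:**
Let $f(v)=p_D(x)$ with $x=s/\sqrt v$. We must compare $Ef(V)$ with $f(EV)$. Differentiation gives

$$f''(v)=\frac{3x\,p_D'(x)+x^2p_D''(x)}{4v^2}.\tag{9}$$

From $p_D(x)=E\,F(x-\max_{d\ge2}Z_d)$ we get $|p_D'|\le0.4$ and $|p_D''|\le0.25$. For $v\ge1-1/D$ we have $x\le\sqrt2\,s$, so the numerator in (9) is at most $1.7s+0.5s^2$ in modulus.

Put $\delta=\|\mathbf S\|^2/N$. Since $\operatorname{tr}\mathbf S^\top\mathbf S=N$, we have $\delta\le1$ and $\operatorname{Var}Q=2\operatorname{tr}[(\mathbf S^\top\mathbf S)^2]/N^2\le2\delta$. Since $\sum_{j<M}\lambda^j\le2L$, we also have $\|\mathbf S\|^2\le4L$. Hence $\delta s^2\le4$ and $\delta s\le2$. Taylor's formula around $EV$ yields

$$|Ef(V)-f(EV)|\le\frac{\delta}{D^2}\cdot\frac{1.7s+0.5s^2}{4(1-1/D)^2}\le\frac{1.35}{(D-1)^2}.$$

**A case in which the laws differ:**
Take $D=2$, $\lambda=1$, $\sigma=0$ and $M=N$, with a bipolar code and the cyclic shift. Conditions (4)–(7) of FKS hold exactly at every lag that occurs. Here $s=1$ and $\mathbf S=\mathbf 1\mathbf 1^\top/\sqrt N$, so $Q=g^2$ for a standard Gaussian $g$. As $p_2(x)=F(x/\sqrt2)$, part (b) gives

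$$p_{corr}\to E\,\psi(1+g^2),\qquad\psi(v)=F(v^{-1/2}),$$

whereas FKS (35) gives $\psi(2)$. With $x=v^{-1/2}$, we have $\psi''(v)=xF'(x)(3-x^2)/(4v^2)$, which is positive for $v\ge1$. By Jensen's inequality the true limit is strictly larger. The two values are about $0.78$ and $0.76$. This proves (c). ∎

## 2.4 Information content and extensive capacity

**Symbolic input:**
The model is invariant under relabeling of symbols, so all wrong outputs are equally likely. The mutual information between a stored symbol and its readout is therefore

$$I_{item}(p)=p\log_2(Dp)+(1-p)\log_2\frac{D(1-p)}{D-1},\qquad p=p_{corr}.$$

As in FKS, $I_{total}$ is the sum of this quantity over $K$. The theorem allows any sequence of lookbacks, so its errors are uniform in $K$. For $\lambda=1$, $\sigma=0$ and $M/N\to\beta\in(0,\infty)$, part (a) gives FKS (36):

$$I_{total}/N\to\beta\,I_{item}\big(p_D(\beta^{-1/2})\big).$$

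For recurrent keys, (3) replaces (2) in this sum. The function $p_D$ increases strictly from $p_D(0)=1/D$, and $\Pr(V\le2EV)\ge1/2$. So $p_{corr}-1/D$ stays bounded away from zero whenever $s$ does. This holds for all $K$ if $M\asymp N$ and $1-\lambda=O(1/N)$. Then $I_{total}\asymp N$, so the capacity is extensive for every $D\ge2$ and every fixed noise level.

**Analog input:**
Now let the inputs be independent $\mathcal N(0,\mathbf I_D)$ vectors, estimated by $\lambda^{-K}\mathbf h$. For either type of key, the signal-to-noise ratio of a component is

$$r(K)=\frac{\lambda^{2K}N}{L(D+\sigma^2)},\tag{10}$$

up to a factor that tends to $1$ as $D\sqrt L\to\infty$ (Methods 4.1). FKS measure information by inserting (10) into $I_{total}=\frac D2\sum_K\log_2(1+r(K))$.

By the definition of $L$, the sum $\sum_Kr(K)=N/(D+\sigma^2)$ does not depend on $\lambda$ or $M$. With $r_0=r(0)$, concavity gives $r\ln(1+r_0)/r_0\le\ln(1+r)\le r$ for $0\le r\le r_0$. Summing over $K$,

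$$\frac{\ln(1+r_0)}{r_0}\,C\le\frac{I_{total}}N\le C,\qquad C=\frac1{2\ln2\,(1+\sigma^2/D)}.\tag{11}$$

Thus the capacity is $C$, about $0.72$ bits per neuron without noise, and it is approached whenever $r_0\to0$. This covers reset memories and buffers at once, FKS (56), (60), (74) and (75).

For a threshold $r^*$, FKS tune the buffer so that $r_0=er^*$. The lookbacks with $r(K)\ge r^*$ are then those with $\lambda^{2K}\ge1/e$. They carry a fraction $1-e^{-1}+O(1-\lambda)$ of the geometric sum. As $r^*\to0$ and $\lambda\to1$, the same inequalities give the usable capacity $(1-e^{-1})C$, which is FKS (62).

# 3 Discussion

## 3.1 Comparison with earlier derivations

For independent keys, the proof consists of the reduction to (5) and one application of the central limit theorem. It needs no separate moment calculations for target and distractors, FKS (31)–(34). The asymptotic independence of the scores is no longer an assumption.

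The proof for recurrent keys is longer than the argument in FKS, but by Section 2.3 that argument cannot be valid for the network. The obstruction is the mean of the one-hot inputs. It feeds the same vector into the network at every step, and the energy of the response, proportional to $Q$, need not concentrate. On average this response makes up only a fraction $1/D$ of the crosstalk variance, which is consistent with the close fit to simulations reported in FKS. If $\mathbf 1/D$ is subtracted from each input, then $\mathbf z=\sigma\boldsymbol\xi$ in Step 2, and the same proof gives an exactly Gaussian limit with $V=1+\sigma^2-1/D$.

For analog input, (11) replaces the $q$-Pochhammer and dilogarithm expansions by a two-sided bound. The identity behind it is analogous to the sum rule for Fisher memory in normal networks (Ganguli et al., 2008). The constant $1/(2\ln2)$ is also known from matched filtering with random spreading codes (Verdú and Shamai, 1999).

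## 3.2 Scope of the results

The theorem concerns classification with linear neurons and a fixed alphabet. We have not treated the sections of FKS on threshold detection, growing alphabets, saturating neurons or Wiener filter readout.

Condition (C2) forces $M\le N$, and random recurrent matrices generally satisfy it only approximately. Methods 4.2 extends the proof to a class of random matrices with Gaussian codes. This class includes holographic reduced representations with unitary keys, and it allows infinite input streams. Complex phasor codes are not covered.

# 4 Methods

## 4.1 Signal-to-noise ratio for analog input

By (4), the estimation error is $(\mathbf\Phi^\top\mathbf\Phi/N-\mathbf I)\mathbf a_0+\mathbf n/s$. The contributions of different input components and of the noise are uncorrelated. A component of the first term has mean square $(D+\kappa-2)/N$. For $0<|k|<M$, conditions (C1)–(C2) give

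$$E(\mathbf\Phi_d^\top\mathbf W^k\mathbf\Phi_{d'})^2=N(1+\delta_{dd'}T_{2k}).$$

Since $s^2=Nw_0^2$, the mean square error per component, multiplied by $s^2$, equals

$$D+\sigma^2+(\kappa-2)w_0^2+\sum_kw_k^2T_{2k}=D+\sigma^2+O(L^{-1/2}),$$

by (8). The implied constant depends only on $\kappa$. For independent keys the last sum is absent. Taking reciprocals gives (10).

## 4.2 Gaussian codes with random recurrent weights

Let $\mathbf\Phi$ be Gaussian, $L=O(N)$ and $M\le\infty$. In place of (C2), let $\mathbf W$ be an independent random orthogonal matrix with

$$E\,T_j=O(1/N),\qquad E\,T_j^4=O(1/N^2),\qquad\text{uniformly in }j\ne0 .$$

An orthogonal circulant with independent uniform Fourier phases qualifies. Apart from at most two real eigenvalues, $\operatorname{tr}\mathbf W^j$ is then a sum of independent bounded centered terms.

*Under these assumptions, (3) holds with $Q$ replaced by $Q+R$, where $R=N\sum_kw_k^2T_k^2$. Moreover $E(Q+R)=O(1)$.*

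First, $ER=O(1)$, and $EQ=L^{-1}\sum_{j,j'}\lambda^{j+j'}E\,T_{j-j'}=1+O(L/N)$. Step 1 is not needed, and (7) holds for every orthogonal $\mathbf W$. Because $E\,T_j^2=O(1/N)$ for $j\neq0$, the parts with $k\ne l$ in both traces in (6) have second moment $O(1/N+1/L)$. The part with $k=l$ in $\operatorname{tr}\mathbf A^2$ has mean modulus $O(N^{-1/2})$.

The only change in (6) is therefore an extra factor $e^{\mathrm i\operatorname{tr}\mathbf A}$, where $\operatorname{tr}\mathbf A=\sqrt N\sum_kw_kT_k\epsilon_k$. Given $\mathbf W$ and $\mathbf u$, this is a sum of independent centered terms with total variance $R|\mathbf t|^2/D$. Their fourth moments sum to at most $|\mathbf t|^4N^2\sum_kw_k^4T_k^4$, which has mean $O(1/L)$. By Lyapunov's theorem, the conditional mean of the extra factor is $e^{-R|\mathbf t|^2/(2D)}+o_P(1)$. This gives (5) with $V+R/D$ in place of $V$, as claimed.

Since $|f'(v)|\le s$ for $v\ge1/2$, the main term differs from that of (2) by $O(s/D)$, with a constant independent of $D$.
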